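\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\dS}{\mathrm{dS}^{t}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{A Short Proof that Perfect Multi Deletion Codes\\
Have Asymptotically Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mori and Hagiwara proved that, for fixed $t$, if perfect binary $t$-deletion codes
exist for infinitely many lengths $n$, then along these lengths their size is
asymptotic both to the largest possible size and to $t!\,2^n/n^t$.
This paper gives a short proof.
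One application of the triangle inequality to the sizes of the deletion spheres
yields the lower bound and the upper bound together.
\end{abstract}

\section{Introduction}\label{sec:1}

In 1966, Levenshtein showed that, for fixed $t$, a binary code of length $n$
correcting $t$ deletions has at most $(1+o(1))\,t!\,2^n/n^t$ codewords \cite{Lev66}.
For $t=1$ the Varshamov--Tenengolts codes attain this bound,
and he later found that they are perfect \cite{Lev92}.

Mori and Hagiwara connected these two properties:
for fixed $t$, perfect $t$-deletion codes of unbounded length, if they exist,
must attain the bound \cite{MH}.
Their proof compares the numbers of runs before and after the deletions,
sums over sliding windows of run counts, and estimates the resulting binomial sums.
It uses eleven lemmas and quotes Levenshtein's upper bound.

The shortest earlier route that we know is through the work of
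Lenz, Rashtchian, Siegel and Yaakobi on covering codes \cite[Theorem 3]{LRSY},
which remains the reference for the lower bound in recent papers \cite{XSG,PTV}.
Following Applegate, Rains and Sloane \cite{ARS}, they put weights on the
sequences of length $n-t$.
They bound the weights by comparing runs before and after the deletions,
and they estimate the resulting binomial sum in an appendix \cite[Proposition 19]{LRSY}.
To deduce the theorem of \cite{MH}, one must again add Levenshtein's upper bound.

The proof in this paper looks only at the codewords.
It needs no weights, no comparison of runs and no evaluation of these binomial sums,
and the upper bound is proved along the way.
Its ingredients are old.
The division of sequences into typical and atypical ones is Levenshtein's
\cite{Lev66}; Cullina and Kiyavash explain it, and use Hoeffding's inequality to carry it out,
in \cite[\S I-A and Lemma 12]{CK}.
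What we add is the observation that this division also gives the lower bound.
Atypical sequences are so rare that all of their deletion spheres together
cover a negligible part of the space.

\section{Notation and Preliminaries}\label{sec:2}

We keep the notation of \cite{MH}.
Let $\B=\{0,1\}$, and write $\#X$ for the size of a set $X$.
A positive integer $t$ is fixed throughout, and $n\ge t$.
We write $f(n)\sim g(n)$ if $f(n)/g(n)\to1$ as $n\to\infty$.

A \emph{run} of $\x\in\B^n$ is a maximal block of equal consecutive symbols,
and $\|\x\|$ is the number of runs.
The \emph{deletion sphere} $\dS(\x)\subset\B^{n-t}$ consists of the sequences
that result from deleting $t$ symbols of $\x$.
Clearly $\#\dS(\x)\le n^t$.

\begin{definition}
A set $C\subset\B^n$ is a \textbf{$t$-deletion code} of length $n$ if
the spheres $\dS(\x)$, $\x\in C$, are pairwise disjoint.
It is \textbf{perfect} if, in addition, their union is $\B^{n-t}$.
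The largest size of a $t$-deletion code of length $n$ is denoted by $M^t(n)$.
\end{definition}

Two standard facts are used. We include the short proof of the first.

\begin{fact}[\cite{Lev66}]\label{fact:sphere}
If $\x$ has $r\ge t$ runs, then
$$
\binom{r-t+1}{t}\le\#\dS(\x)\le\binom{r+t-1}{t}.
$$
The upper bound holds for every $r\ge1$.
\end{fact}

\begin{proof}
The result of $t$ deletions depends only on how many symbols each run loses.
There are $\binom{r+t-1}{t}$ ways to write $t$ as an ordered sum of $r$
non-negative integers, which gives the upper bound.

There are $\binom{r-t+1}{t}$ sets $I\subset\{1,\dots,r\}$ of size $t$
with no two consecutive elements.
Form $\x_I$ by deleting the last symbol of each run with index in $I$.
For two such sets $I\ne J$, let $i$ be the least index in exactly one of them, say in $I$.
Run $i+1$ exists because $\#I=\#J$, and $i+1\notin I$.
So at the position where $\x_J$ has the last symbol of run $i$,
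the sequence $\x_I$ has the first symbol of run $i+1$.
Hence $\x_I\ne\x_J$, which gives the lower bound.
\end{proof}

\begin{fact}[\cite{Hoe}]\label{fact:hoeffding}
If $S$ is the sum of $m\ge1$ independent uniformly random bits and $a>0$, then
$\Pr(|S-m/2|\ge a)\le 2e^{-2a^2/m}$.
\end{fact}

The theorem to be proved is the following.

\begin{theorem}[Mori and Hagiwara]\label{thm:main}
Fix $t\ge1$.
Let $A$ be an infinite set of lengths, and suppose that $C_n$ is a perfect
$t$-deletion code of length $n$ for each $n\in A$.
Then, as $n\to\infty$ in $A$,
$$
\#C_n\sim M^t(n)\sim\frac{t!\,2^n}{n^t}.
$$
\end{theorem}

This is \cite[Theorem 2.8]{MH}, where all lengths are assumed to occur,
in the more general form of \cite[Remark 5.1]{MH}.
It is proved in \S\ref{sec:4} from the two lemmas of \S\ref{sec:3}.

\section{Lemmas}\label{sec:3}

Neither lemma involves a code. Put
$$
V_n:=\frac{(n/2)^t}{t!},\qquad
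E_n:=\Bigl\{\x\in\B^n \Bigm| \bigl|\,\|\x\|-\tfrac{n+1}{2}\bigr|\ge n^{2/3}\Bigr\}.
$$
The elements of $E_n$ are the \emph{atypical} sequences.

\begin{lemma}\label{lemma:rare}
$n^t\,\#E_n=o(2^n)$.
\end{lemma}

\begin{proof}
Let $n\ge2$ and let $\x\in\B^n$ be uniformly random.
The $n-1$ bits $x_i\oplus x_{i+1}$ are independent and uniform,
and their sum is $\|\x\|-1$.
Fact \ref{fact:hoeffding} gives $\#E_n/2^n\le2e^{-2n^{1/3}}=o(n^{-t})$.
\end{proof}

\begin{lemma}\label{lemma:typical}
There are numbers $\delta_n\ge0$ with $\delta_n\to0$ such that
$$
\bigl|\#\dS(\x)-V_n\bigr|\le\delta_nV_n
\qquad\text{for all }\x\in\B^n\setminus E_n .
$$
\end{lemma}

\begin{proof}
Let $n$ be large and $\x\notin E_n$.
Each binomial coefficient in Fact \ref{fact:sphere} is $1/t!$ times a product of
$t$ factors, all within $n^{2/3}+2t$ of $n/2$.
So both coefficients are $(1+o(1))V_n$, uniformly in $\x$.
\end{proof}

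\section{The Cardinality of Perfect Deletion Codes}\label{sec:4}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C\subset\B^n$ be any set.
For $\x\in C\cap E_n$, both $\#\dS(\x)$ and $V_n$ lie in $[0,n^t]$,
so they differ by at most $n^t$.
To the other elements of $C$ we apply Lemma \ref{lemma:typical}.
By the triangle inequality,
\begin{equation}\label{eq:key}
\Bigl|\,\sum_{\x\in C}\#\dS(\x)-V_n\,\#C\,\Bigr|
\le\delta_nV_n\,\#C+n^t\,\#E_n .
\end{equation}
The sum in \eqref{eq:key} equals $2^{n-t}$ when $C=C_n$.
It is at most $2^{n-t}$ when $C$ is a $t$-deletion code of size $M^t(n)$.
Hence, for $n\in A$ so large that $\delta_n<1$,
\begin{equation}\label{eq:chain}
\frac{2^{n-t}-n^t\,\#E_n}{(1+\delta_n)V_n}
\;\le\;\#C_n\;\le\;M^t(n)\;\le\;
\frac{2^{n-t}+n^t\,\#E_n}{(1-\delta_n)V_n}.
\end{equation}
By Lemma \ref{lemma:rare} and $\delta_n\to0$, both ends are asymptotic to
$2^{n-t}/V_n=t!\,2^n/n^t$.
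\end{proof}

\section{Conclusion and Remarks}\label{sec:5}

Both halves of Theorem \ref{thm:main} came from inequality \eqref{eq:key}.
We close with three remarks, none of which is needed for the proof.

\begin{remark}\label{rem:cover}
The two outer inequalities in \eqref{eq:chain} do not depend on the existence of perfect codes.
The right one holds for all large $n$ and gives Levenshtein's upper bound.
The left one needs only that the sum in \eqref{eq:key} be at least $2^{n-t}$.
It therefore holds for every set whose spheres cover $\B^{n-t}$,
which recovers the binary case of the asymptotic bound in \cite[Theorem 3]{LRSY}.
\end{remark}

\begin{remark}
Mori and Hagiwara also give an explicit lower bound for each $n>t$ \cite[Theorem 4.5]{MH}.
A bound in closed form follows by applying Jensen's inequality to the weights of \cite{LRSY}.

Let $C$ be a perfect $t$-deletion code of length $n>t$.
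For $\y\in\B^{n-t}$, let $\mathbf{c}(\y)$ be the codeword whose sphere contains $\y$.
A deletion lowers the number of runs by at most two,
so $\|\mathbf{c}(\y)\|\le\|\y\|+2t$.
Fact \ref{fact:sphere} then gives
$$
\#C=\sum_{\y\in\B^{n-t}}\frac{1}{\#\dS(\mathbf{c}(\y))}
\ge\sum_{\y\in\B^{n-t}}\frac{t!}{(\|\y\|+3t-1)^t}
\ge\frac{t!\,2^n}{(n+5t-1)^t}.
$$
The last step holds because $u\mapsto u^{-t}$ is convex for $u>0$
and the average of $\|\y\|$ is $(n-t+1)/2$.
For fixed $t$, this bound differs from $t!\,2^n/n^t$ by a relative error $O(n^{-1})$.
The corresponding error in \cite{MH} has order $n^{-1/3}$.
\end{remark}

\begin{remark}
It is noted in \cite[Remark 5.3]{MH} that, if Levenshtein's bound is not tight for some $t$,
then there are only finitely many perfect $t$-deletion codes.
For $t\ge3$ the needed improvement is available.
Cullina and Kiyavash \cite[Theorem 2]{CK} proved that, for fixed $t$ and $0\le b\le t$,
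$$
M^t(n)\le(1+o(1))\,\frac{2^{n+b}}{\binom{n}{t}\binom{t}{b}} .
$$
For $b=1$ the right side is asymptotic to $(2/t)\,t!\,2^n/n^t$.
By Theorem \ref{thm:main}, for each $t\ge3$ perfect binary $t$-deletion codes
therefore exist for only finitely many lengths.
Thus the hypothesis of the theorem holds for $t=1$ and fails for $t\ge3$,
while the bounds of Remark \ref{rem:cover} apply to every $t$.
This paper does not decide whether the hypothesis holds for $t=2$.
\end{remark}

\end{document}
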